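# A short proof of the complexity bound for a partially derivative-free cyclic block coordinate descent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amaral proposed a cyclic block coordinate descent method for minimizing $f+h$, where $f$ has a Lipschitz–Hölder gradient with exponent $\beta$, the gradient is only estimated, and $h$ is convex and possibly nonseparable. His main theorem states that the stopping test is met within $\mathcal O(\epsilon^{-(\beta+1)/\beta})$ iterations. We derive this bound, and the bound on evaluations, from one chain of inequalities applied to a rejected trial point. As in the original proof, each block subproblem evaluates $h$ from the latest inner iterate. The positive semidefinite model matrices need not be bounded. For exact and finite-difference gradients we recover the published constant. For a general estimator satisfying only the original norm bound, we show that the published constant is false, and we prove the theorem after restoring a factor dropped in the original derivation.

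**Keywords:** coordinate descent methods; worst-case complexity; composite minimization; finite differences; Hölder continuity.

**AMS Subject Classification:** 90C30; 90C56; 90C60; 65K05.

## 1 Introduction

The subject of this note is the problem

$$\text{Minimize } F(x):=f(x)+h(x),\qquad x\in\mathbb R^n. \tag{1.1}$$

Here $f=g_1+g_2$, the gradient of $g_1$ is $L$-Lipschitz, and the gradient of $g_2$ is $M$-Hölder with exponent $\beta\in(0,1]$. The function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and need not be separable.

In [1], Amaral introduced a method for (1.1) that visits $q$ blocks of variables cyclically, uses estimates of $\nabla f$, and doubles a regularization parameter whenever a descent test fails. The main result, [1, Theorem 3], bounds the number of iterations by a multiple of $\epsilon^{-(\beta+1)/\beta}$, the order obtained by Martínez [9] for first-order regularization. The coupling of the finite-difference step to the tolerance and the regularization parameter comes from Grapiglia [6].

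Several later papers treat related algorithms. In [3], a single-block method for multiobjective problems is analyzed under similar assumptions. In [2] and [10], block methods are studied for smooth scalar and multiobjective problems with Hölder gradients. In [8], a finite-difference proximal gradient method is analyzed in the Lipschitz case. We know of no other proof of the theorem of [1].

The proof in [1] passes through a descent lemma in the sup-norm, a threshold theorem for the regularization parameter, and a theorem on the decrease per iteration. It also assumes a uniform bound on the model matrices. We replace these three results by the single chain (4.3) and remove that assumption. The chain is short because the optimality condition of each subproblem disposes of $h$ and of the model matrix at once, and because the block errors are then treated as one Euclidean vector.

The ingredients are known. The plan of bounding the regularization parameter and then telescoping is that of [1]. Reading a failed step as a bound on the step-size parameter is familiar from direct search [7]. The proximal inequality we use is standard [4]; it appears block by block in [5] and with finite differences in [8, Lemma 4.4]. The semidefinite term is discarded in the single-block setting in [3, Lemma 3.3].

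For exact or finite-difference gradients, we obtain the bounds of [1] with their printed constant. For an arbitrary estimator satisfying Assumption 1 below, we obtain them with the term $2L$ in that constant replaced by $2qL$, which is the value that [1, Lemma 2] leads to. Some correction is unavoidable, as Example 1 shows. Like [1, Theorem 3], our bounds concern the stopping test of the algorithm.

Section 2 fixes the notation, and Section 3 states the method and its assumption. Section 4 contains the proof. Section 5 gives three examples that delimit the statement, and Section 6 concludes.

## 2 Notation and auxiliary results

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the sup-norm, and $e_j$ for the canonical vectors. The blocks are given by a partition $I_n=[U_1,\dots,U_q]$ with $U_i\in\mathbb R^{n\times n_i}$. We put $\theta=(1-\beta)/2$.

Two textbook facts are needed. First, let $p$ be differentiable and strongly convex, and let $\psi$ be closed and convex with $\psi(0)$ finite. Then $p+\psi$ has a unique minimizer $z$, and $-\nabla p(z)\in\partial\psi(z)$; see [4]. The subgradient inequality gives

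$$\psi(z)-\psi(0)\le-\langle\nabla p(z),z\rangle. \tag{2.1}$$

Second, for $s=(s_1,\dots,s_q)$ with $s_i\in\mathbb R^{n_i}$, Hölder's inequality gives

$$\sum_{i=1}^q\|s_i\|^{1+\beta}\le q^{\theta}\|s\|^{1+\beta}. \tag{2.2}$$

## 3 BCD with quadratic regularization

Let $\varphi_f:\mathbb R^n\times[0,1]\to\mathbb R^n$ be an estimator of $\nabla f$. The method of [1] is the following.

**Algorithm 1.** Take $x^0\in\operatorname{dom}h$, $\alpha,\epsilon\in(0,1)$, $\sigma_0\ge1$ and a real number $F_{\rm target}<F(x^0)$. Set $k=0$ and $\sigma=\sigma_0$.

**Step 1.** Choose $\lambda\in[0,\epsilon/(\sigma\sqrt n)]$.

**Step 2.** Set $y_0=x^k$. For $i=1,\dots,q$, choose a symmetric positive semidefinite matrix $B_i$, put $v_i=U_i^T\varphi_f(y_{i-1},\lambda)$, let $s_i$ solve

$$\min_{z\in\mathbb R^{n_i}}\ \langle v_i,z\rangle+\tfrac12\langle B_iz,z\rangle+\tfrac\sigma2\|z\|^2+h(y_{i-1}+U_iz), \tag{3.1}$$

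and set $y_i=y_{i-1}+U_is_i$. Write $s=(s_1,\dots,s_q)$.

**Step 3.** If $\|s\|_\infty<\epsilon/\sigma$ or $F(y_q)\le F_{\rm target}$, stop and return $y_q$.

**Step 4.** If $F(y_q)\le F(x^k)-\alpha\epsilon^2/\sigma$, *accept*: set $x^{k+1}=y_q$ and $k\leftarrow k+1$. Otherwise *reject*: set $\sigma\leftarrow2\sigma$. Go to Step 1.

We call one pass through these steps a *sweep*. As in [1], the number of *iterations* is the final value of $k$, that is, the number of accepted sweeps. By Section 2, each subproblem has a unique solution and every $y_i$ lies in $\operatorname{dom}h$.

The subproblem printed in [1] has $x^k$ in place of $y_{i-1}$ inside $h$. The proof of [1, Lemma 2] uses (3.1), and Example 2 shows that this reading is necessary.

The only assumption is Assumption 1 of [1].

**Assumption 1.** There are $L,M>0$ and $\beta\in(0,1]$ such that, for all $x,y\in\mathbb R^n$ and $\lambda\in[0,1]$,

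$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+\frac M{1+\beta}\|y-x\|^{1+\beta}, \tag{3.2}$$

$$\|\nabla f(x)-\varphi_f(x,\lambda)\|\le\sqrt n\,\omega(\lambda),\qquad\text{where }\ \omega(\lambda):=\frac L2\lambda+\frac M{1+\beta}\lambda^\beta. \tag{3.3}$$

We call the estimator *entrywise accurate* if it satisfies the stronger bound $\|\nabla f(x)-\varphi_f(x,\lambda)\|_\infty\le\omega(\lambda)$. We set $\kappa=1$ in that case and $\kappa=\sqrt q$ otherwise.

**Remark 1.** For $f$ as in (1.1) we have $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|+M\|y-x\|^\beta$, and integration along a segment gives (3.2). A forward, backward or central difference quotient is the mean of $\partial_jf(x+te_j)$ over $[0,\lambda]$, $[-\lambda,0]$ or $[-\lambda,\lambda]$. Its error is therefore at most $\lambda^{-1}\int_0^\lambda(Lt+Mt^\beta)\,dt=\omega(\lambda)$. Thus all the estimators proposed in [1], namely these three and the exact gradient, have $\kappa=1$.

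## 4 Convergence and complexity analysis

Define

$$\Gamma=\frac1{1-\alpha}\left[\frac{(1+\kappa)L}2+\frac{(q^\theta+\kappa n^\theta)M}{1+\beta}\right],\qquad
\bar\sigma=\max\left\{\sigma_0,\ 2\,\Gamma^{\frac1\beta}\epsilon^{\frac{\beta-1}\beta}\right\},$$

and let $\Delta=F(x^0)-F_{\rm target}$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 stops. The numbers $N$ of iterations and $R$ of rejected sweeps satisfy*

$$N<\frac{\bar\sigma\,\Delta}{\alpha\epsilon^2},\qquad R\le\log_2\frac{\bar\sigma}{\sigma_0}. \tag{4.1}$$

*Proof.* Consider a rejected sweep, and put $r=\|s\|$ and $\delta=\epsilon/\sigma<1$. Step 3 did not stop the method, so $r\ge\delta$, and hence $\lambda\le r/\sqrt n$. Let $\xi\in\mathbb R^n$ have blocks $\xi_i=U_i^T\nabla f(y_{i-1})-v_i$. Each block has norm at most $\sqrt n\,\omega(\lambda)$, and in the entrywise accurate case each entry has modulus at most $\omega(\lambda)$. In both cases,

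$$\|\xi\|\le\kappa\sqrt n\,\omega(r/\sqrt n)=\kappa\Big(\frac L2r+\frac{n^\theta M}{1+\beta}r^\beta\Big). \tag{4.2}$$

Since $B_i$ is positive semidefinite, (2.1) applied to (3.1) gives

$$h(y_i)-h(y_{i-1})\le-\langle v_i,s_i\rangle-\sigma\|s_i\|^2.$$

Adding (3.2) for the pair $y_{i-1},y_i$ and summing over $i$ gives the second line of

$$
\begin{aligned}
(1-\alpha)\sigma r^2&<F(y_q)-F(y_0)+\sigma r^2\\
&\le\langle\xi,s\rangle+\frac L2r^2+\frac M{1+\beta}\sum_{i=1}^q\|s_i\|^{1+\beta}\\
&\le\frac{(1+\kappa)L}2\,r^2+\frac{(q^\theta+\kappa n^\theta)M}{1+\beta}\,r^{1+\beta}\\
&\le(1-\alpha)\,\Gamma\,\delta^{\beta-1}r^2.
\end{aligned}\tag{4.3}
$$

The first line holds because the sweep was rejected and $\epsilon^2/\sigma\le\sigma r^2$. The third uses Cauchy–Schwarz, (4.2) and (2.2). The fourth uses $\delta\le\min\{1,r\}$.

Cancelling $(1-\alpha)r^2$ leaves $\sigma^\beta<\Gamma\epsilon^{\beta-1}$. Only such values of $\sigma$ are doubled, so $\sigma\le\bar\sigma$ throughout the run, which bounds $R$. Each accepted sweep lowers $F$ by at least $\alpha\epsilon^2/\bar\sigma$ and, by Step 3, leaves it above $F_{\rm target}$. This bounds $N$. Both counts are finite, so the method stops. □

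It remains to express (4.1) in the constants of [1]. For $\ell>0$ and $\overline B\ge0$, put

$$C=\frac{2\ell+q\overline B}{1-\alpha}+\frac{2q(n^\theta+1)M}{(1+\beta)(1-\alpha)},\qquad c=2\max\{\sigma_0,C^{1/\beta}\},\qquad\sigma_{\max}=c\,\epsilon^{\frac{\beta-1}\beta}.$$

The constant printed in [1] is $c$ with $\ell=L$ and with $\overline B\ge1$ a bound on all the $\|B_i\|$. The symbol $\sigma_{\min}$ there stands for the initial value $\sigma_0$.

**Corollary 1** (Theorems 3 and 4 of [1]). *Let Assumption 1 hold. Take $\ell=L$ if the estimator is entrywise accurate, and $\ell=qL$ otherwise. Then, for every $\overline B\ge0$, the number of iterations and the total number of sweeps satisfy*

$$N\le\frac{c\,\Delta}\alpha\,\epsilon^{-\frac{\beta+1}\beta},\qquad N+R+1\le\frac{c\,\Delta}\alpha\,\epsilon^{-\frac{\beta+1}\beta}+\log_2\frac{\sigma_{\max}}{\sigma_0}.$$

*Proof.* We have $(1+\kappa)L\le2\ell$ and $q^\theta+\kappa n^\theta\le q(1+n^\theta)$, so $2\Gamma\le C$. Hence $2\Gamma^{1/\beta}\le C^{1/\beta}$. Since $\epsilon^{(\beta-1)/\beta}\ge1$, it follows that $2\bar\sigma\le\sigma_{\max}$. Substitute this in (4.1). □

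Each sweep evaluates $F$ at one trial point, and these are the evaluations counted in [1, Theorem 4]. That count excludes $F(x^0)$ and the work inside $\varphi_f$. Finite differences use at most $2n$ further values of $f$ per sweep.

**Remark 2.** When $\kappa=1$, the inequality $q\le n$ gives $(1-\alpha)\Gamma\le L+2n^\theta M/(1+\beta)$. For finite differences, Theorem 1 therefore yields a bound independent of the number of blocks.

**Remark 3.** The proof avoids two faulty steps in [1]. The proof of Lemma 2 there uses $\|s_i\|\le\|s\|_\infty$, which can fail when $n_i>1$. Also, the decrease $\frac\alpha2\sigma\|s\|_\infty^2$ obtained in [1, Theorem 1] guarantees only half of what Step 4 requires. Inequality (2.1) supplies the missing factor of two.

## 5 Examples

These examples play no part in the proof. The first two show that our two departures from the printed text of [1] are forced. In all three, the blocks are single coordinates, $B_i=0$, $\beta=1$, $\alpha=1/2$ and $\sigma_0=1$.

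**Example 1** (the printed constant fails for a general estimator). Let $n=q\ge2$, $\gamma=\epsilon/\sqrt{q-1}$, $x^0=0$, $F_{\rm target}=-1$ and $\lambda=\epsilon/(\sigma\sqrt n)$. Take

$$f(x)=-\epsilon x_1,\qquad h(x)=\gamma\sum_{j\ge2}|x_j|.$$

Fix $L,M>0$. If $\sqrt nL\lambda\ge4\gamma$ and $x_j=0$ for some $j\ge2$, let $\varphi_f(x,\lambda)=\nabla f(x)-2\gamma e_j$ for the least such $j$. Otherwise let $\varphi_f(x,\lambda)=\nabla f(x)$. Assumption 1 holds.

Every sweep has $s_1=\epsilon/\sigma$, so the method can stop only by reaching the target. While $\sigma\le L\sqrt{q-1}/4$, a sweep from $0$ has $v_i=-2\gamma$ and $s_i=\gamma/\sigma$ for all $i\ge2$. Then

$$F(y_q)=-\epsilon^2/\sigma+(q-1)\gamma^2/\sigma=0,$$

and the sweep is rejected. Once $\sigma>L\sqrt{q-1}/4$, the estimator is exact and each sweep lowers $F$ by exactly $\epsilon^2/\sigma$. Therefore

$$N+1>\frac{L\sqrt{q-1}}{4\epsilon^2}.$$

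For $L=q$ and $M=\overline B=1$, the bound printed in [1, Theorem 3] equals $40q/\epsilon^2$. With $q=40001$ we get $N>50q/\epsilon^2-1$, which exceeds it.

For $L\ge\max\{1,M\}$, Theorem 1 gives $N<8(1+\sqrt q)L/\epsilon^2$ in this example. Its factor $\sqrt q$ is thus of the right order.

**Example 2** (the base point in (3.1)). Suppose that $h(x^k+U_iz)$ is used in (3.1). Take $n=4$, exact gradients, $F_{\rm target}=-1$ and, for $\Lambda>0$,

$$f(x)=-\epsilon x_1,\qquad h(x)=\Lambda|x_2+x_3+x_4|,\qquad x^0=(0,\epsilon^2/\Lambda,0,0).$$

Again $s_1=\epsilon/\sigma$ in every sweep. While $\sigma\le\Lambda^2/\epsilon^2$, we have $s_2=s_3=s_4=-\epsilon^2/\Lambda$. Hence $F(y_q)=2\epsilon^2-\epsilon^2/\sigma\ge F(x^0)$, and the sweep is rejected.

Every later sweep raises $x_1$ by less than $\epsilon^3/\Lambda^2$. Since $F(x)\ge-\epsilon x_1$, reaching the target takes more than $\Lambda^2/\epsilon^4$ sweeps that are not rejected. But $\Delta=1+\epsilon^2$, $L$ and $M$ do not depend on $\Lambda$. No bound of the form in Corollary 1 can hold for this variant.

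**Example 3** (the meaning of the stopping test). Take $f(x)=x_1+x_2$, $h(x)=2|x_1-x_2|$, exact gradients and $x^0=0$. Both block steps vanish and the method stops at once, although $\operatorname{dist}(0,\nabla f(0)+\partial h(0))=\sqrt2$. This is the classical obstruction for coordinate methods with a nonseparable nonsmooth term; cf. [11]. Contrary to [1, Remark 3], the stopping test does not certify stationarity for general $h$. Theorem 3 of [1] and Theorem 1 above make no such assertion.

## 6 Conclusions

Under Assumption 1, a rejected sweep of Algorithm 1 forces $\sigma^\beta<\Gamma\epsilon^{\beta-1}$. The iteration and evaluation bounds of [1] follow from this fact by counting, with no bound on the model matrices. They hold with the printed constant for every estimator proposed in [1], and with $2qL$ in place of $2L$ for all estimators allowed by Assumption 1.
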